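# The Cost of Necessary Optimality Conditions for Approximate Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lipschitz function that is bounded below has points whose limiting subdifferential contains a vector of norm at most $\varepsilon$. We determine how many evaluations a deterministic algorithm needs in order to come within distance $\delta$ of such a point. Consider 1-Lipschitz functions on $R^n$ with initial optimality gap at most 1, and fix $n\ge2$ and $\varepsilon\le1/512$. As $\delta\to0$, the worst-case number is $\varepsilon^{1-n}(\log(1/\delta))^{(n+1)/2}$, up to a power of $\log\log(1/\delta)$. The upper bound uses only function values, while the lower bound allows all local information about the function. The same exponent governs the approximate multiplier rule for Lipschitz programs with a feasible starting point, without any constraint qualification.

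**Key Words:** Approximate optimization, limiting subdifferential, Ekeland variational principle, oracle complexity, optimal stopping.

**AMS subject classification:** 49J52, 90C56, 90C60.

## 1 Locating an Approximate Minimum: Basic Motivation

A necessary optimality condition helps an algorithm only if a point satisfying it can be found. Let $f:R^n\to R$ be Lipschitz and bounded below. A minimum need not exist, but the principle of Ekeland (1974) gives, for every $\varepsilon>0$, a point $x^*$ with

$$0\in\partial_Lf(x^*)+\varepsilon B. \tag{1.1}$$

Here $\partial_L$ is the limiting subdifferential and $B$ is the closed Euclidean unit ball. For $f(x)=\|x-\bar x\|$ and $\varepsilon<1$, only $\bar x$ satisfies (1.1). It is therefore reasonable to ask for a point within distance $\delta$ of a solution of (1.1), and to ask what each further digit of accuracy costs.

The same question arises for the program

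$$\min f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad h_j(x)=0, \tag{MP}$$

with finitely many Lipschitz constraints. Loridan (1982) proved an approximate multiplier rule for (MP) that needs no constraint qualification. Dutta (2005) sharpened it by replacing the Clarke subdifferential with the limiting one. These are existence theorems, and they give no bound on the work needed to locate the points in question.

Let $N(\varepsilon,\delta)$ be the least number of queries with which a deterministic algorithm can come within $\delta$ of a solution of (1.1), for every 1-Lipschitz $f$ with $f(0)\le\inf f+1$. Our aim is the following result.

**Theorem 1.1.** *For each $n\ge2$ there are constants $c,C>0$ with the following property. If $0<\varepsilon\le1/512$, if $\delta$ is sufficiently small in terms of $n$ and $\varepsilon$, and if $K=\ln(1/\delta)$, then*

$$c\,\varepsilon^{1-n}\frac{K^{(n+1)/2}}{(\ln K)^n}\ \le\ N(\varepsilon,\delta)\ \le\ C\,\varepsilon^{1-n}K^{(n+1)/2}\ln K .$$

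*The upper bound holds if a query returns only the value of $f$. The lower bound holds even if it returns the whole germ of $f$.*

For such $n$ and $\varepsilon$, the best accuracy that $N$ deterministic queries can guarantee is thus $\exp(-N^{2/(n+1)+o(1)})$. This is better than every power of $1/N$, with no convexity or smoothness assumed. On the other hand, no deterministic method has a linear rate valid over the whole class, even in the plane.

The paper is arranged as follows. Section 2 fixes the solution concepts and the model of computation. Section 3 proves the upper bound and applies it to (MP). Section 4 constructs a random curve that is hard to predict at every scale. Section 5 turns this curve into a lower bound by means of an optimal stopping problem.

Most work on the complexity of Lipschitz optimization concerns Goldstein stationarity, which is weaker than our requirement. Zhang et al. (2020) and Davis et al. (2022) reach it by randomized methods whose cost is polynomial in $1/\delta$. Kornowski (2026) gives tight lower bounds when the dimension is unrestricted, and Ding and Yuan (2026) show that the deterministic cost is exponential in the dimension. Kornowski and Shamir (2022a) show that coming near an approximately Clarke stationary point also has a cost exponential in the dimension. In fixed dimension, the best earlier lower bound in $\delta$ known to us has order $\log(1/\delta)$; see Kornowski and Shamir (2022b).

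Our algorithm borrows the idea of trapping, developed for smooth functions by Bubeck and Mikulincer (2020), and the slowly increasing slope threshold of Hollender and Zampetakis (2023). Unpredictable paths go back to Benjamini et al. (1998) and Häggström and Mossel (1998), and Bubeck and Mikulincer used them for a lower bound. Increments that add in squares also appear in the game of Malý and Zelený (2006). To our knowledge, the graded nets of Section 3, the adversary of Section 5 and the exponent $(n+1)/2$ for this problem are new.

## 2 Basic Definitions and Tools

Throughout, $n\ge2$, the norm is Euclidean, $B(x,r)$ is the closed ball, and $e_1$ is the first coordinate vector.

**Definition 2.1.** A point $x^*$ is a *local $\varepsilon$-quasiminimum* of $f$ if $f(x^*)\le f(x)+\varepsilon\|x-x^*\|$ for all $x$ near $x^*$. It is an *almost-$\varepsilon$-minimum* of (MP) if all $g_i(x^*)\le\varepsilon$, all $|h_j(x^*)|\le\varepsilon$, and $f(x^*)\le f(x)+\varepsilon$ for every feasible $x$.

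Both notions come from Loridan (1982), whose quasiminimum is global and has $\sqrt\varepsilon$ in place of $\varepsilon$.

**Definition 2.2.** A vector $\xi$ is a *Fréchet subgradient* of a Lipschitz function $f$ at $x$ if $f(y)\ge f(x)+\langle\xi,y-x\rangle+o(\|y-x\|)$. The set $\partial_Lf(x)$ consists of all limits of Fréchet subgradients at points tending to $x$.

We use the sum rule $\partial_L(f_1+f_2)\subseteq\partial_Lf_1+\partial_Lf_2$ for Lipschitz functions; see Rockafellar and Wets (1998), Corollary 10.9. It shows that a local $\varepsilon$-quasiminimum satisfies (1.1). In the other direction we have the following fact.

**Lemma 2.1.** *Suppose that every point $x$ of an open set is a limit of points $y\ne x$ with $f(y)\le f(x)-b\|y-x\|$. Then all limiting subgradients on that set have norm at least $b$.*

*Proof.* A Fréchet subgradient $\xi$ at such a point satisfies $-\|\xi\|\le-b$. Now pass to limits. □

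**Definition 2.3.** An *algorithm* chooses each query point as a function of the earlier answers and finally returns a point. Only queries are counted. The answer at $p$ contains at least the value $f(p)$ and at most the germ of $f$ at $p$.

The germ determines the subdifferentials of $f$ at $p$ and all derivatives that exist there.

**Definition 2.4.** Fix $\eta>0$. A compact set $\Omega$ is a *trap* with centre $x$, radius $R>0$ and slope $q$ if $x\in\Omega\subseteq B(x,R)$ and

$$f(z)\ge f(x)-q\|z-x\|+\eta R\qquad\text{for every boundary point }z\text{ of }\Omega. \tag{2.1}$$

**Lemma 2.2.** *Such a trap contains a local $q$-quasiminimum $x^*$ with $f(x^*)\le f(x)$.*

*Proof.* Let $x^*$ minimize $f+q\|\cdot-x\|$ over $\Omega$. By (2.1) it is an interior point. The triangle inequality gives the result. □

## 3 Reaching the Optimality Conditions

We shall halve the radius of a trap repeatedly, raising its slope slightly each time. A path that turns is longer than its chord, so a fine search is needed only straight ahead.

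**Theorem 3.1.** *Let $0<\varepsilon,\delta<1$ and $k=\lceil\log_2(4/(\varepsilon\delta))\rceil$. Let $f$ be 1-Lipschitz with $f(0)\le\inf f+1$. A deterministic algorithm using at most*

$$C_n\,\varepsilon^{1-n}k^{(n+1)/2}\,(\ln k+1/\varepsilon)$$

*values of $f$ returns a point within $\delta$ of a local $\varepsilon$-quasiminimum $x^*$ with $f(x^*)\le f(0)$.*

*Proof.* Put $\eta=\varepsilon/(4k)$. The ball $B(0,4/\varepsilon)$ is a trap with centre $0$, radius $4/\varepsilon$ and slope $\varepsilon/2$.

Given a trap $(\Omega,x,R,q)$ with $\varepsilon/2\le q\le\varepsilon$, we construct one with radius at most $R/2$ and slope $q+2\eta$, without increasing $f$ at the centre. After $k$ such stages, Lemma 2.2 applies.

Set $r_0=R/(8k)$ and

$$D(y)=r_0+\frac{f(x)-f(y)}q .$$

Call $y\in\Omega$ *admissible* if $f(y)\le f(x)$ and $\|y-x\|\le D(y)$. We start from the admissible point $y=x$.

Given an admissible $y$, write $D=D(y)$, $r=\min\{D,R/2\}$ and $y-x=du$, where $\|u\|=1$ and $0\le d\le D$. For every unit vector $w$,

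$$\|y+rw-x\|\le D+r-\tfrac r4\|w-u\|^2. \tag{3.1}$$

Indeed, by convexity in $d$ it suffices to check $d=0$ and $d=D$. The first case holds since $r\le D$. The second follows from $\|Du+rw\|\le D-r+r\|u+w\|$ and $\|u+w\|\le2-\|w-u\|^2/4$.

Let $E$ be the set of unit vectors $w$ with $y+rw\in\Omega$. There is a set $E'\subseteq E$ of at most $C_n(\sqrt k/\varepsilon)^{n-1}$ points such that each $w\in E$ has some $w'\in E'$ with

$$\|w-w'\|\le\eta+\tfrac q8\|w'-u\|^2. \tag{3.2}$$

To construct it, let $E_0$ be the part of $E$ where $\|w-u\|\le k^{-1/2}$. For $i\ge1$ let $E_i$ be the part where $2^{i-1}k^{-1/2}<\|w-u\|\le2^ik^{-1/2}$. In each $E_i$ take a maximal $\varepsilon4^i/(64k)$-separated set. These sets together satisfy (3.2). Only indices with $2^i<4\sqrt k$ occur, and a comparison of spherical areas bounds the size of the $i$-th set by $C_n(2^{-i}\sqrt k/\varepsilon)^{n-1}$. Summing over $i$ gives the stated size.

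Evaluate $f(y+rw')$ for all $w'\in E'$. Suppose first that some $w'$ satisfies

$$f(y+rw')\le f(y)-qr+\tfrac{qr}8\|w'-u\|^2. \tag{3.3}$$

By (3.1) the point $y+rw'$ is admissible, and $D(y+rw')\ge D+r/2$. We move to this point and repeat.

If no $w'$ satisfies (3.3), then (3.2) gives

$$f(y+rw)\ge f(y)-(q+2\eta)r+\eta r\qquad(w\in E).$$

Moreover, for a boundary point $z$ of $\Omega$, admissibility and (2.1) give

$$f(z)\ge f(y)-q\|z-y\|-qr_0+\eta R\ge f(y)-q\|z-y\|+\eta r,$$

since $qr_0\le\eta R/2$. Hence $\Omega\cap B(y,r)$ is a trap with centre $y$, radius $r$ and slope $q+2\eta$, and the stage ends.

Each move either multiplies $D$ by at least $3/2$ while $D<R/2$, or increases $D$ by at least $R/4$. Also $r_0\le D\le r_0+2R/\varepsilon$ throughout. A stage therefore has $O(\ln k+1/\varepsilon)$ moves. Multiplying by the size of $E'$ and by $k$ proves the result. □

**Remark 3.1.** A uniform net of mesh $\eta$ in place of (3.2) would give the exponent $n$ instead of $(n+1)/2$.

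We now pass to constraints.

**Theorem 3.2.** *Let the data of* (MP) *be Lipschitz with known constants. Let $x_0$ be a given feasible point with $f(x_0)\le\inf_{R^n}f+\alpha$, where $\alpha>0$ is known, and fix $\varepsilon>0$. As $K=\ln(1/\delta)\to\infty$, a deterministic algorithm using $O(K^{(n+1)/2}\ln K)$ evaluations of the data returns a point within $\delta$ of a point $x^*$ such that*

$$f(x^*)\le f(x_0),\qquad g_i(x^*)\le\varepsilon,\qquad|h_j(x^*)|\le\varepsilon,$$

*and, for some $\lambda_i\ge0$ and $\mu_j\in R$,*

$$0\in\partial_Lf(x^*)+\sum_i\partial_L(\lambda_ig_i)(x^*)+\sum_j\partial_L(\mu_jh_j)(x^*)+\varepsilon B.$$

*If $x_0$ is an $\varepsilon$-minimum of* (MP)*, then $x^*$ is an almost-$\varepsilon$-minimum. The implied constant depends on $n$, $\varepsilon$, $\alpha$ and the Lipschitz constants.*

*Proof.* Put $M=3\alpha/\varepsilon$ and

$$\psi=\Big(\varepsilon^2+\sum_i(g_i^+)^2+\sum_jh_j^2\Big)^{1/2},\qquad F=f+M(\psi-\varepsilon).$$

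The function $F$ is Lipschitz and $F(x_0)=f(x_0)\le\inf F+\alpha$. After translation and scaling, Theorem 3.1 locates a local $\varepsilon$-quasiminimum $x^*$ of $F$ with $F(x^*)\le f(x_0)$. Then $f(x^*)\le f(x_0)$ and $\psi(x^*)\le4\varepsilon/3$, which gives the bounds on the constraints.

Take $\lambda_i=Mg_i^+(x^*)/\psi(x^*)$ and $\mu_j=Mh_j(x^*)/\psi(x^*)$. Since $\psi$ is a $C^1$ function of the constraint values, $F-f-\sum\lambda_ig_i-\sum\mu_jh_j$ has strict derivative zero at $x^*$. The sum rule completes the proof. □

**Remark 3.2.** This inclusion is the multiplier rule in Theorem 3.2 of Dutta (2005). We do not claim the bound on $\|x^*-x_0\|$ stated there. For tolerances small relative to the Lipschitz constant, Section 5 shows that the exponent $(n+1)/2$ cannot be lowered, even when there are no constraints.

## 4 Unpredictable Curves

We construct a random curve that changes direction by an angle of order $k^{-1/2}$ at each of $k$ scales and still has bounded speed. In this section the constants in $O(\cdot)$ are absolute, and $c_0$ is a sufficiently small absolute constant. Fix an integer $k\ge1$ and numbers $\theta,\beta$ with

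$$\theta=c_0/\sqrt k,\qquad0<\beta\le1/12,\qquad\theta\ln(1/\beta)\le c_0. \tag{4.1}$$

Let $\Lambda=\{w\in\beta Z^n:w\perp e_1,\ \|w\|\le\theta\}$. For $w\perp e_1$ define

$$W(w)x=\langle e_1,x\rangle w-\langle w,x\rangle e_1.$$

This matrix is skew-symmetric and linear in $w$. It has norm $\|w\|$ and maps $e_1$ to $w$.

For $0\le j<k$, the *blocks of level $j$* are the intervals $[2^j(4i+1),2^j(4i+5))$, $i\in Z$. Attach a vector $w\in\Lambda$ to each block. Set $W_j(t)=W(w)$ on the first half of the block and $W_j(t)=-W(w)$ on the second half. For $0\le i\le j\le k$ put

$$\Pi_{i,j}(t)=(\mathrm{Id}+W_{j-1}(t))\cdots(\mathrm{Id}+W_i(t)),\qquad V(t)=\Pi_{0,k}(t)e_1,$$

with $\Pi_{j,j}=\mathrm{Id}$.

**Definition 4.1.** A *state* $\sigma$ consists of a position $x\in R^n$, a clock reading $u\in R$, and the vectors of the $k$ blocks containing $u$. Under $P_\sigma$, the vectors of all later blocks are independent and uniform on $\Lambda$. The *trajectory* is

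$$\gamma(s)=x+\int_u^{u+s}V(t)\,dt,\qquad s\ge0,$$

and $\sigma(s)$ denotes the state reached at time $s$.

There are only finitely many histories up to any given time. A bounded stopping time therefore takes finitely many values, and the Markov property holds at such a time.

**Proposition 4.1.** *For every state $\sigma$ the following hold.*

i) *Every trajectory satisfies $\frac12|s-s'|\le\|\gamma(s)-\gamma(s')\|\le2|s-s'|$.*

ii) *There is a constant $C_1$, depending only on $n$, such that for all $p\in R^n$ and $8\le s\le2^k$,*

$$P_\sigma\big(\|\gamma(s')-p\|\le24\beta s\text{ for some }s'\in[s,12s]\big)\le C_1(\beta/\theta)^{n-1}.$$

*Proof.* Skew-symmetry gives $\|(\mathrm{Id}+W_j)x\|^2=\|x\|^2+\|W_jx\|^2$. Since $(1+\theta^2)^{k/2}\le2$, we have

$$\|x\|\le\|\Pi_{i,j}(t)x\|\le2\|x\|. \tag{4.2}$$

The matrix $W_j$ changes only at odd multiples of $2^j$, so different levels never change at the same time. Hence

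$$\|\Pi_{i,j}(t)-\Pi_{i,j}(t')\|\le4\theta\,(1+2^{-i}|t-t'|). \tag{4.3}$$

Now write $\Pi_{0,j}-\mathrm{Id}=\sum_{i<j}\Pi_{i+1,j}W_i$. On a complete block of level $i$, the matrix $W_i$ has integral zero and $\Pi_{i+1,j}$ varies by $O(\theta)$. The $i$-th term therefore has average $O(\theta^2)$ there. An interval $J$ meets at most two incomplete blocks of level $i$, and they contribute $O(\theta2^i)$. Summing over $i$ gives

$$\int_J\Pi_{0,j}e_1=|J|e_1+O(\theta2^j+k\theta^2|J|). \tag{4.4}$$

There is no error when $j=0$.

Given $J$, let $i$ be the largest integer in $[0,k]$ with $2^i\le|J|$, or $i=0$ if there is none. Then $\Pi_{i,k}$ varies by $O(\theta)$ on $J$. As $V=\Pi_{i,k}\Pi_{0,i}e_1$, it follows from (4.4) that

$$\int_JV=|J|\big(\Pi_{i,k}(t)e_1+O(c_0)\big)\qquad(t\in J). \tag{4.5}$$

Together with (4.2), this proves i).

For ii), choose $j$ with $2^{j+3}\le s<2^{j+4}$. Divide $[u+s,u+12s]$ into $O(1)$ intervals of length at most $2^{j-1}$. It is enough to treat one of them, say $J$.

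Block endpoints of level $j$ are odd multiples of $2^j$, and those of level $j+1$ are even multiples. Thus $J$ lies in a block $I$ of some level $h\in\{j,j+1\}$ such that the distance $d(t)$ from $t$ to the endpoints of $I$ is at least $2^{j-2}$ on $J$. Since $|I|\le s$, the block starts at a time $t_0>u$.

Condition on the vectors of all other blocks. Write $\Gamma_w(t)$ for the position at clock time $t$ when $I$ carries $w$, and put $\Pi=\Pi_{h+1,k}(t_0)$. Let $\chi=1$ on the first half of $I$ and $\chi=-1$ on the second. For $t\in J$, (4.3) and (4.4) give

$$\Gamma_w(t)-\Gamma_{w'}(t)=\int_{t_0}^t\chi\,\Pi_{h+1,k}W(w-w')\Pi_{0,h}e_1=d(t)\big(\Pi(w-w')+O(c_0\|w-w'\|)\big).$$

For $t,t'\in J$ we also have

$$\Gamma_{w'}(t)-\Gamma_{w'}(t')=(t-t')\Pi e_1+O(c_0|t-t'|+\beta s).$$

This is immediate if $|t-t'|\le\beta s$. Otherwise apply (4.5) to the interval between $t$ and $t'$. Its index satisfies $0\le h+1-i=O(\ln(1/\beta))$, so $\|\Pi_{i,k}(t)-\Pi\|=O(\theta\ln(1/\beta))=O(c_0)$.

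Suppose that $\Gamma_w(t)$ and $\Gamma_{w'}(t')$ are both within $24\beta s$ of $p$. The two terms of $\xi=d(t)(w-w')+(t-t')e_1$ are orthogonal, so the last two displays give

$$\|\xi\|\le\|\Pi\xi\|\le O(c_0)\|\xi\|+O(\beta s).$$

Hence $\|w-w'\|=O(\beta)$. The number of vectors of $\Lambda$ that bring the curve this close to $p$ during $J$ is therefore bounded in terms of $n$. Since $\Lambda$ has at least $(\theta/(\beta\sqrt n))^{n-1}$ elements, ii) follows. □

## 5 The Lower Bound

We shall answer queries so that every queried point keeps a route of descent consistent with all the answers. The random curve is used only to define these answers, which are deterministic. Until the last step we use $5\delta$ as the unit of length.

Fix $0<\varepsilon\le1/512$, and put $k=\lfloor\log_2(1/(3\delta))\rfloor$ and

$$Q=c_1\frac{(\sqrt k/\varepsilon)^{n-1}}{(\ln k)^n},\qquad T=\Big\lfloor\frac{Qk}6\Big\rfloor,\qquad\eta=\frac{64\varepsilon}{k\ln2},\qquad\beta=4\eta\ln(2Q).$$

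For large $k$ we have $Q\ge2$, $400Q\le2^{k/4}$ and $\ln(2Q)\le n\ln k$, and (4.1) holds. In particular $\beta/\theta\le400n\varepsilon\ln k/(c_0\sqrt k)$. We can thus choose $c_1>0$, depending only on $n$, so that for all large $k$

$$24\,C_1Q\ln(2Q)\,(\beta/\theta)^{n-1}\le1. \tag{5.1}$$

For $t=0,\dots,T$ and $s\ge0$ define

$$L_t=2^ke^{-t/Q},\qquad\omega_t(s)=\eta\int_{400Q}^{L_t}\min\{s,v\}\frac{dv}v .$$

This is the descent that we shall require, in expectation, after $t$ queries. It is nondecreasing in $s$. Since $2^{3k/4}\le L_t\le2^k$, we have

$$\omega_t(s)\le\min\{s/8,\ \eta2^k\},\qquad\omega_t(s)\ge32\varepsilon s\quad(0\le s\le2). \tag{5.2}$$

**Definition 5.1.** Let $m:R^n\to[0,\infty)$ be 1-Lipschitz and let $U$ be a real function on states. The pair $(m,U)$ is *$t$-safe* if

$$E_\sigma[m(\gamma(\tau))+\omega_t(\tau)]\le U(\sigma)$$

for every state $\sigma$ and every bounded stopping time $\tau$.

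The next lemma shows that passing from $\omega_{t-1}$ to $\omega_t$ pays for one query.

**Lemma 5.1.** *Let $1\le t\le T$, let $(m,U)$ be $(t-1)$-safe, and let $p\in R^n$. There is a real function $U'\le U$ such that, for all $\sigma$ and all bounded stopping times $\tau$,*

$$E_\sigma\Big[\max\big\{m(\gamma(\tau)),\ U'(\sigma(\tau))-\tfrac12\|\gamma(\tau)-p\|\big\}+\omega_t(\tau)\Big]\le U'(\sigma). \tag{5.3}$$

*Proof.* A *plan* is a rule that, using only the history so far, restarts at times $\tau_1\le\dots\le\tau_\nu$ and then stops at a time $\tau\ge\tau_\nu$. Both $\nu\ge0$ and $\tau$ must be bounded. Put $\tau_0=0$, $\tau_{\nu+1}=\tau$ and $d_i=\|\gamma(\tau_i)-p\|$. Let $U'(\sigma)$ be the supremum over plans of

$$E_\sigma\Big[m(\gamma(\tau))+\sum_{i=0}^\nu\omega_t(\tau_{i+1}-\tau_i)-\frac12\sum_{i=1}^\nu d_i\Big].$$

Clearly $U'\ge0$. Once $U'$ is known to be finite, (5.3) follows: at the given stopping time, either stop, or restart and follow a nearly optimal plan. By safety, it therefore suffices to prove $E_\sigma G\le0$ for every plan, where

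$$G=\sum_{i=0}^\nu\omega_t(\tau_{i+1}-\tau_i)-\frac12\sum_{i=1}^\nu d_i-\omega_{t-1}(\tau).$$

*A pathwise bound.* Write $b=\min\{\tau,L_t\}$. The definition of $\omega_t$ gives

$$\omega_{t-1}(\tau)-\omega_t(\tau)\ge\eta b/Q. \tag{5.4}$$

Suppose that $\nu\ge1$, and put $a=\min\{\tau_1,L_t\}$. For $1\le i<\nu$, (5.2) and Proposition 4.1 i) give $\omega_t(\tau_{i+1}-\tau_i)\le(d_i+d_{i+1})/4$. Also $\omega_t(\tau-\tau_\nu)\le\omega_t(\tau-\tau_1)$. Consequently

$$G\le\Delta-\frac{d_1}4-\frac{\eta b}Q,\qquad\text{where }\Delta=\omega_t(\tau_1)+\omega_t(\tau-\tau_1)-\omega_t(\tau).$$

For $v\le L_t$, the expression $\min\{\tau_1,v\}+\min\{\tau-\tau_1,v\}-\min\{\tau,v\}$ is at most $\min\{a,v\}$, and it vanishes when $v>b$. If $a\le200$, this yields $\Delta\le\eta ab/(400Q)\le\eta b/(2Q)$. If $a>200$, it yields

$$\Delta\le\eta a\Big(1+\ln\frac ba\Big)\le\eta a\ln(2Q)+\frac{\eta b}{2Q}=\frac{\beta a}4+\frac{\eta b}{2Q}.$$

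Let $H$ be the event $\{\nu\ge1,\ a>200,\ d_1<\beta a\}$. Using (5.4) when $\nu=0$, we obtain in every case

$$G\le\frac{\beta a}4\mathbf 1_H-\frac{\eta b}{2Q}, \tag{5.5}$$

where the first term is zero outside $H$.

*The probability of $H$.* We may assume that $H$ is nonempty. Let $x$ be the position of $\sigma$ and put $\rho=\frac12\min\{\|x-p\|,L_t\}$. On $H$ we have $\|x-p\|\ge\tau_1/2-\beta\tau_1\ge\tau_1/3$. Hence $a\le6\rho$, so that $\rho>32$ and $d_1<6\beta\rho\le\rho/2$.

Let $\zeta$ be the first time at which $\|\gamma(\zeta)-p\|=\rho$. On $H$ we have $\zeta<\tau_1\le\tau$, and Proposition 4.1 i) gives $\rho/4\le\tau_1-\zeta\le3\rho$. Applying Proposition 4.1 ii) at time $\zeta$, with $s=\rho/4$, we get

$$P_\sigma(H)\le C_1(\beta/\theta)^{n-1}P_\sigma(\zeta\le\tau).$$

On the other hand $\zeta\ge\rho/2$, so $b\ge\rho/2$ whenever $\zeta\le\tau$. By (5.5) and (5.1),

$$E_\sigma G\le\rho\,P_\sigma(\zeta\le\tau)\Big[\frac{3\beta}2C_1(\beta/\theta)^{n-1}-\frac\eta{4Q}\Big]\le0 .$$

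This proves the lemma. □

**Lemma 5.2.** *Successive points $p_1,\dots,p_T$ can be assigned numbers $a_t\in[0,\eta2^k]$, with $a_t$ depending only on $p_1,\dots,p_t$, so that the following holds. There is a 1-Lipschitz function $m\ge0$ with $m(p_j)=a_j$ for all $j$. Moreover, for every $j$ and every $\kappa'>0$ there is a 1-Lipschitz curve $c$ of diameter at least 1 such that $c(0)=p_j$ and*

$$m(c(s))\le a_j+\kappa'-16\varepsilon s\qquad\text{along the curve}. \tag{5.6}$$

*Proof.* Let $m$ be 1-Lipschitz, and suppose that $U(\sigma)\ge m(x)$ whenever $\sigma$ has position $x$. Define $A[m,U](y)$ as the infimum of the numbers $a$ for which there are a 1-Lipschitz curve $c:[0,l]\to R^n$ starting at $y$ and a state $\sigma$ with position $c(l)$ such that

$$a-s/2\ge m(c(s))\quad(0\le s\le l),\qquad a-l/2\ge U(\sigma). \tag{5.7}$$

The function $A=A[m,U]$ is monotone in $m$ and $U$, and it has three further properties.

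(a) $m(x)\le A(x)\le U(\sigma)$ whenever $\sigma$ has position $x$. For the second inequality take $l=0$.

(b) For all $y$ and $z$,

$$A(y)-\|y-z\|\le\max\{m(z),\ A(z)-\tfrac12\|y-z\|\}.$$

Indeed, suppose that $a$ exceeds both $m(z)+\|y-z\|$ and $A(z)+\frac12\|y-z\|$. Then the first condition of (5.7) holds on the segment from $y$ to $z$, and a suitable curve from $z$ can be appended.

(c) If $m\le m'\le A$, then $A[m',U]=A$. Indeed, the tails of a curve satisfying (5.7) show that $a-s/2\ge A(c(s))\ge m'(c(s))$.

Start from the $0$-safe pair $m_0=0$, $U_0=\eta2^k$. Given a $(t-1)$-safe pair $(m_{t-1},U_{t-1})$ and the point $p_t$, let $U_t$ be the function provided by Lemma 5.1. Taking $\tau=0$ in (5.3) shows that $U_t$ dominates $m_{t-1}$. Define

$$A_t=A[m_{t-1},U_t],\qquad a_t=A_t(p_t),\qquad m_t=\max\{m_{t-1},\ a_t-\|\cdot-p_t\|\}.$$

By (a), $0\le a_t\le\eta2^k$. By (b),

$$m_t\le\max\{m_{t-1},\ A_t-\tfrac12\|\cdot-p_t\|\}\le A_t .$$

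The first inequality, together with (a) and (5.3), shows that $(m_t,U_t)$ is $t$-safe. The second, together with (c), gives $A[m_t,U_t]=A_t$, and hence $A_{t+1}\le A_t$. Put $m=m_T$. For each $j$,

$$a_j\le m(p_j)\le A_T(p_j)\le A_j(p_j)=a_j,$$

so equality holds throughout.

Since $A[m,U_T](p_j)=a_j$, there are $c$ and $\sigma$ satisfying (5.7) for $(m,U_T)$ with $a=a_j+\kappa'$. Some trajectory from $\sigma$ satisfies

$$m(\gamma(s))+\omega_T(s)\le U_T(\sigma)\qquad(0\le s\le2).$$

Otherwise each of the finitely many trajectories would exceed $U_T(\sigma)$ by at least a common positive amount. Stopping when this first happens would contradict safety.

Extend $c$ by $c(l+s)=\gamma(s/2)$ for $0\le s\le4$. Proposition 4.1 i) and (5.2) give the required properties. □

It remains to realize these answers by a function.

**Theorem 5.1.** *Let $0<\varepsilon\le1/512$, and let $\delta$ be sufficiently small in terms of $n$ and $\varepsilon$. Consider a deterministic algorithm that makes fewer than $T$ queries, each returning a germ. Then there is a 1-Lipschitz $f$ with $f(0)\le\inf f+1$ such that no point within $\delta$ of the output satisfies (1.1).*

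*Proof.* We may assume that there are exactly $T$ distinct queries and that $p_1=0$. Put

$$\varphi(x)=\min_{s\ge0}\,(-3\varepsilon s+2\|x-se_1\|).$$

Answer $p_t$ with the germ of $a_t+\varphi(\cdot-p_t)$, where $a_t$ comes from Lemma 5.2. Let $z$ be the output. Choose $0<\kappa<1/12$ so that the distances between the query points exceed $3\kappa$.

*The curves.* We define a 1-Lipschitz curve $c_j$ for each $j$, beginning with $c_j(s)=p_j+se_1$ for $0\le s\le\kappa$. If $p_j\notin B(z,1/3)$, the curve ends there.

Otherwise take the curve $c$ of Lemma 5.2 with $\kappa'=\varepsilon\kappa$, and stop it at a point at distance at least $1/2$ from $z$. Let $s_0\ge\kappa$ be its first time at distance $\kappa$ from $p_j$. Since $n\ge2$, some unit vector $w$ makes an angle of at most $\pi/2$ with both $e_1$ and $c(s_0)-p_j$. During $[\kappa,4\kappa]$, let $c_j$ run along the segments from $p_j+\kappa e_1$ to $p_j+\kappa w$ and on to $c(s_0)$. Their total length is below $3\kappa$, and they stay at distance at least $\kappa/\sqrt2$ from $p_j$. After that, let $c_j$ follow $c$.

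The point $c(s)$, for $s\ge s_0$, receives the parameter $s-s_0+4\kappa\le4s$. Since $a_j-12\varepsilon s>a_j+\varepsilon\kappa-16\varepsilon s$, inequality (5.6) gives

$$a_j-3\varepsilon s>m(c_j(s))\qquad(s\ge4\kappa). \tag{5.8}$$

Every curve $c_j$ ends outside $B(z,1/4)$. Define

$$g(x)=\min_{j,s}\big(a_j-3\varepsilon s+2\|x-c_j(s)\|\big). \tag{5.9}$$

This function is 2-Lipschitz, and $g\ge-1$.

*Agreement with the answers.* At $x=p_i$, every term of (5.9) with $j\ne i$ or $s\ge\kappa$ exceeds $a_i$.

- If $s\ge4\kappa$, this follows from (5.8) and $m(c_j(s))\ge a_i-\|c_j(s)-p_i\|$.
- If $s\le4\kappa$ and $j\ne i$, it follows from $\|c_j(s)-p_j\|\le\kappa$, $a_j\ge a_i-\|p_i-p_j\|$ and $\|p_i-p_j\|>3\kappa$.
- If $\kappa\le s\le4\kappa$ and $j=i$, it follows from $\sqrt2\,\kappa>12\varepsilon\kappa$.

By compactness, $g=a_i+\varphi(\cdot-p_i)$ near $p_i$. The algorithm therefore returns $z$ when it is run on $g$.

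*Descent near the output.* Let $x\in B(z,1/4)$, and let $(j,s)$ attain the minimum in (5.9). If $x\ne c_j(s)$, then $g$ decreases at rate 2 in the direction of $c_j(s)$. If $x=c_j(s)$, the curve continues beyond $s$, and by minimality it never returns to $x$. For small $h>0$,

$$g(c_j(s+h))\le g(x)-3\varepsilon h\le g(x)-3\varepsilon\|c_j(s+h)-x\|.$$

By Lemma 2.1, all limiting subgradients of $g$ in the interior of $B(z,1/4)$ have norm at least $3\varepsilon$.

*Return to the original units.* Put $f(x)=\frac{5\delta}2\,g\big(x/(5\delta)\big)$, with queries, answers and output rescaled in the same way. Then $f$ is 1-Lipschitz and

$$f(0)-\inf f\le\tfrac{5\delta}2(\eta2^k+1)\le1 .$$

Its limiting subgradients have norm at least $3\varepsilon/2$ at all points at distance less than $5\delta/4$ from the output. □

*Proof of Theorem 1.1.* For fixed $\varepsilon$ and small $\delta$, the integers $k$ of Sections 3 and 5 both lie between $K$ and $2K$, and $1/\varepsilon\le\ln K$. Theorem 3.1 gives the upper bound. Theorem 5.1 gives $N(\varepsilon,\delta)\ge T$, which is the lower bound. □

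**Remark 5.1.** The points produced by Ekeland's principle with slope $\varepsilon$ satisfy (1.1), so the lower bound also applies to locating them. The upper bound also applies to the weaker Clarke and Goldstein conditions. We have not proved the lower bound for those two conditions, or for randomized algorithms. A factor of order $(\ln K)^{n+1}$ separates our two bounds.

## References

Benjamini I., Pemantle R. and Peres Y. (1998). Unpredictable Paths and Percolation. *Annals of Probability* 26, 1198-1211.

Bubeck S. and Mikulincer D. (2020). How to Trap a Gradient Flow. *Proceedings of the 33rd Conference on Learning Theory*, PMLR 125.

Davis D., Drusvyatskiy D., Lee Y.T., Padmanabhan S. and Ye G. (2022). A Gradient Sampling Method with Complexity Guarantees for Lipschitz Functions in High and Low Dimensions. *Advances in Neural Information Processing Systems* 35.

Ding Y. and Yuan Y. (2026). Exponential Deterministic Query Complexity of Goldstein Stationarity. arXiv:2609.38082.

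Dutta J. (2005). Necessary Optimality Conditions and Saddle Points for Approximate Optimization in Banach Spaces. *Top* 13, 127-143.

Ekeland I. (1974). On the Variational Principle. *Journal of Mathematical Analysis and Applications* 47, 324-353.

Häggström O. and Mossel E. (1998). Nearest-Neighbor Walks with Low Predictability Profile and Percolation in 2+ε Dimensions. *Annals of Probability* 26, 1212-1231.

Hollender A. and Zampetakis M. (2023). The Computational Complexity of Finding Stationary Points in Non-Convex Optimization. *Proceedings of the 36th Conference on Learning Theory*, PMLR 195.

Kornowski G. (2026). The Complexity of Finding Stationary Points in Nonsmooth Nonconvex Optimization. arXiv:2609.17780.

Kornowski G. and Shamir O. (2022a). Oracle Complexity in Nonsmooth Nonconvex Optimization. *Journal of Machine Learning Research* 23.

Kornowski G. and Shamir O. (2022b). On the Complexity of Finding Small Subgradients in Nonsmooth Optimization. arXiv:2209.10346.

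Loridan P. (1982). Necessary Conditions for ε-Optimality. *Mathematical Programming Study* 19, 140-152.

Malý J. and Zelený M. (2006). A Note on Buczolich's Solution of the Weil Gradient Problem: A Construction Based on an Infinite Game. *Acta Mathematica Hungarica* 113, 145-158.

Rockafellar R.T. and Wets R.J.B. (1998). *Variational Analysis.* Springer Verlag.

Zhang J., Lin H., Jegelka S., Sra S. and Jadbabaie A. (2020). Complexity of Finding Stationary Points of Nonconvex Nonsmooth Functions. *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119.
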